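# A short proof of Kohsaka's convergence theorem for an implicit sequence in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohsaka proved that an implicit variant of the proximal point method converges strongly to the minimum norm zero of a monotone operator with bounded domain. His theorem assumes a range condition on a closed convex set containing the origin, suitable parameters, and a strictly convex reflexive Banach space with the Kadec-Klee property and a uniformly Gâteaux differentiable norm. We give a short, self-contained proof by solving the implicit equation in closed form. No fixed point theorem is used. The proof also shows that smoothness can replace uniform Gâteaux differentiability, and that the domain may be unbounded if a zero exists.

**MSC:** 47H05; 47J25; 47N10

**Keywords:** Banach space; implicit iteration; Kadec-Klee property; minimum norm zero; monotone operator; range condition; resolvent

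## 1 Introduction

Minimizers of convex functions and solutions of monotone variational inequalities are both zeros of monotone operators. Such zeros are commonly approximated by the proximal point method of Martinet [1] and Rockafellar [2]; see [3] for operators satisfying a range condition in Banach spaces. Güler [4] showed that this method need not converge in norm, even in a Hilbert space.

Extending his work with Takahashi [5], Kohsaka [6] studied the implicit scheme

$$x_n=\beta_n(J+\lambda_nA)^{-1}Jx_n, \tag{1.1}$$

where $\lambda_n>0$ and $\beta_n\in[0,1)$. Here $J$ is the normalized duality mapping of a smooth, strictly convex, and reflexive real Banach space $X$. The operator $A\colon X\to2^{X^*}$ is monotone, has bounded domain, and satisfies the range condition (2.2) below on a closed convex set $C$ containing $0$.

His main result [6, Theorem 3.1] has two parts. First, (1.1) has exactly one solution $x_n\in C$. Second, $\{x_n\}$ converges strongly to the zero of $A$ of least norm, provided that $X$ has the Kadec-Klee property, its norm is uniformly Gâteaux differentiable, $\inf_n\lambda_n>0$, and $\beta_n\to1$. A version for maximal monotone operators follows [6, Theorem 3.5].

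The proof in [6], which is the only one known to us, depends on two earlier papers. The fixed point theory of mappings of firmly nonexpansive type [7] provides the points $x_n$ and shows that the zero set is nonempty, closed, and convex. A lemma from [3], which assumes uniform Gâteaux differentiability, shows that weak cluster points are zeros. Norm convergence is then derived from estimates for a Bregman distance. Finally, the limit is identified using the norm-to-weak continuity of $J$ and the variational characterization of the metric projection.

Our purpose is to prove the theorem without any of these tools. The key observation is that (1.1) has the explicit solution

$$x_n=\beta_n(J+\mu_nA)^{-1}0,\qquad \mu_n=\frac{\lambda_n}{1-\beta_n}. \tag{1.2}$$

Existence and uniqueness of $x_n$ thus take one line of algebra. A single monotonicity inequality then gives the existence of a zero, the convergence, and the limit.

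The ingredients are classical. Formula (1.2) is the resolvent identity, familiar from Hilbert spaces [8], evaluated at the origin. The path $\mu\mapsto(J+\mu A)^{-1}0$ is the Browder-Tikhonov regularization [9]. Its strong convergence for maximal monotone operators with a zero is contained in work of Reich [10] and Kido [11]; Kido assumes that $X^*$ is strictly convex and has a Fréchet differentiable norm. We follow the usual argument for this path, with a form of Minty's lemma [12] in place of maximality, and give it in full. Our contribution is the reduction of (1.1) to this path, together with the shorter proof and weaker hypotheses that result.

Section 2 fixes notation and proves the one lemma we need. Section 3 proves Theorems 3.1 and 3.3, which contain Theorems 3.1 and 3.5 of [6], respectively. Section 4 specializes (1.2) to the two applications treated in [6].

## 2 Preliminaries

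In what follows, $X$ is a smooth, strictly convex, and reflexive real Banach space. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence means the weak limit of a subsequence. The space $X$ has the *Kadec-Klee property* if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ together imply $y_n\to y$.

For $x\in X$, let $Jx$ be the unique element of $X^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Then $J(\beta x)=\beta Jx$ for all real $\beta$, and strict convexity gives

$$\langle x-y,Jx-Jy\rangle>0\qquad(x\ne y). \tag{2.1}$$

Every nonempty closed convex set $K\subset X$ is weakly closed and has exactly one point of least norm, denoted by $P_K(0)$. These textbook facts can be found in [13, 14].

The domain, range, and graph of $A\colon X\to2^{X^*}$ are written $\mathrm D(A)$, $\mathrm R(A)$, and $\mathrm G(A)$, and $A^{-1}0=\{u:0\in Au\}$. We call $A$ *monotone* if $\langle z-y,z^*-y^*\rangle\ge0$ for all $(z,z^*),(y,y^*)\in\mathrm G(A)$, and *maximal monotone* if in addition it has no proper monotone extension.

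Let $C\subset X$ be nonempty, closed, and convex, and let $A$ be a monotone operator satisfying the *range condition*

$$\mathrm D(A)\subset C\subset\bigcap_{\lambda>0}J^{-1}\mathrm R(J+\lambda A). \tag{2.2}$$

For $x\in C$ and $\lambda>0$, the inclusion $Jx\in Jy+\lambda Ay$ has a solution $y\in\mathrm D(A)$ by (2.2). If $y'$ is also a solution, monotonicity gives $\langle y-y',Jy-Jy'\rangle\le0$, so $y=y'$ by (2.1). Hence the *resolvent* $Q_\lambda=(J+\lambda A)^{-1}J$ is a single-valued mapping from $C$ into $\mathrm D(A)\subset C$, characterized by

$$y=Q_\lambda x\iff Jx\in Jy+\lambda Ay. \tag{2.3}$$

We need the following form of Minty's lemma.

**Lemma 2.1** *Let $C\subset X$ be nonempty, closed, and convex, and let $A$ be a monotone operator satisfying (2.2). Then*

$$A^{-1}0=\{u\in C:\langle z-u,z^*\rangle\ge0\text{ for all }(z,z^*)\in\mathrm G(A)\}.$$

*In particular, $A^{-1}0$ is closed and convex.*

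*Proof* Every zero belongs to the right-hand side, because $A$ is monotone and $\mathrm D(A)\subset C$. Conversely, let $u$ belong to the right-hand side, and take $z=Q_1u$ and $z^*=Ju-Jz\in Az$. Then $\langle z-u,Ju-Jz\rangle\ge0$, so $z=u$ by (2.1). Hence $0=z^*\in Au$. Finally, the right-hand side is an intersection of closed convex sets. □

## 3 Strong convergence of the implicit sequence

We begin with operators satisfying the range condition.

**Theorem 3.1** *Let $X$ be a smooth, strictly convex, and reflexive real Banach space. Let $C\subset X$ be a closed convex set containing $0$, and let $A\colon X\to2^{X^*}$ be a monotone operator satisfying (2.2). For $n\in\mathbb N$, let $\lambda_n>0$, $\beta_n\in[0,1)$, and $\mu_n=\lambda_n/(1-\beta_n)$.*

(i) *For each $n$, the equation $x_n=\beta_nQ_{\lambda_n}x_n$ has exactly one solution in $C$, namely $x_n=\beta_nQ_{\mu_n}0$.*

(ii) *Suppose that $X$ has the Kadec-Klee property, $\beta_n\to1$, and $\mu_n\to\infty$. If $\mathrm D(A)$ is bounded or $A$ has a zero, then $A^{-1}0$ is nonempty, closed, and convex, and $x_n\to P_{A^{-1}0}(0)$.*

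*Proof of* (i) We omit the index $n$. For $y\in C$ we have $\beta y\in C$ and $J(\beta y)=\beta Jy$. Thus (2.3) gives

$$y=Q_\lambda(\beta y)\iff 0\in(1-\beta)Jy+\lambda Ay\iff y=Q_\mu0. \tag{3.1}$$

If $x\in C$ and $x=\beta Q_\lambda x$, then $y=Q_\lambda x$ satisfies the left-hand equation, so $x=\beta y=\beta Q_\mu0$. Conversely, if $y=Q_\mu0$, then $x=\beta y$ lies in $C$ and $\beta Q_\lambda x=\beta y=x$. □

*Proof of* (ii) Put $y_n=Q_{\mu_n}0\in\mathrm D(A)$. Since $-\mu_n^{-1}Jy_n\in Ay_n$, monotonicity gives

$$\langle z-y_n,\;z^*+\mu_n^{-1}Jy_n\rangle\ge0\qquad\text{for all }(z,z^*)\in\mathrm G(A). \tag{3.2}$$

When $z^*=0$, this yields $\|y_n\|^2\le\langle z,Jy_n\rangle\le\|z\|\|y_n\|$. Therefore

$$\|y_n\|\le\|z\|\qquad\text{for all }z\in A^{-1}0. \tag{3.3}$$

Under either hypothesis on $A$, the sequence $\{y_n\}$ is thus bounded, and so it has a weak cluster point.

Let $u$ be any weak cluster point. Then $u\in C$. Since $\|\mu_n^{-1}Jy_n\|\to0$, passing to the limit in (3.2) along a subsequence gives $\langle z-u,z^*\rangle\ge0$ for all $(z,z^*)\in\mathrm G(A)$. By Lemma 2.1, $u$ belongs to the closed convex set $A^{-1}0$. In particular, $p=P_{A^{-1}0}(0)$ is defined.

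By (3.3) and the weak lower semicontinuity of the norm, $\|u\|\le\|p\|$, which forces $u=p$. The bounded sequence $\{y_n\}$ therefore has $p$ as its only weak cluster point. Hence $y_n\rightharpoonup p$ and, again by (3.3),

$$\|p\|\le\liminf_n\|y_n\|\le\limsup_n\|y_n\|\le\|p\|.$$

The Kadec-Klee property gives $y_n\to p$, and so $x_n=\beta_ny_n\to p$. □

**Remark 3.2** If $\inf_n\lambda_n>0$ and $\beta_n\to1$, then $\mu_n\to\infty$. Moreover, (2.2) is exactly the range condition assumed in [6, Theorem 3.1]. Theorem 3.1 therefore contains that result in full, and it does not require uniform Gâteaux differentiability.

To pass to a maximal monotone operator $A$ on $X$, we use the same two theorems of Rockafellar that are used for this step in [6]:

- $\mathrm R(J+\lambda A)=X^*$ for every $\lambda>0$ [15];
- the norm closure $\overline{\mathrm D(A)}$ is convex [16].

The first verifies (2.2), and the second serves only to locate $x_n$. The next theorem contains [6, Theorem 3.5].

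**Theorem 3.3** *Let $X$, $\lambda_n$, $\beta_n$, and $\mu_n$ be as in Theorem 3.1, and let $A\colon X\to2^{X^*}$ be maximal monotone.*

(i) *For each $n$, equation (1.1) has exactly one solution $x_n\in X$, given by (1.2). If $0\in\overline{\mathrm D(A)}$, then $x_n\in\overline{\mathrm D(A)}$.*

(ii) *Suppose that $X$ has the Kadec-Klee property, $\beta_n\to1$, and $\mu_n\to\infty$. If $\mathrm D(A)$ is bounded or $A$ has a zero, then $x_n\to P_{A^{-1}0}(0)$.*

*Proof* Since $J+\lambda A$ is surjective for every $\lambda>0$, Theorem 3.1 applies with $C=X$. The point $x_n$ is a convex combination of $0$ and $Q_{\mu_n}0\in\mathrm D(A)$, so it lies in $\overline{\mathrm D(A)}$ whenever $0$ does. □

## 4 Results deduced from Theorem 3.3

We now obtain Corollaries 4.1 and 4.2 of [6] under weaker hypotheses, with explicit formulas for the iterates. The standing assumptions of this section are:

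- $X$ is a smooth, strictly convex, and reflexive real Banach space with the Kadec-Klee property;
- $\lambda_n>0$, $\beta_n\in[0,1)$, and $\beta_n\to1$;
- $\mu_n=\lambda_n/(1-\beta_n)\to\infty$.

A one-point set is identified with its element. For convex minimization, put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$ and $\mathrm D(f)=\{y:f(y)<\infty\}$.

**Corollary 4.1** *Let $f\colon X\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. Suppose that $\mathrm D(f)$ is bounded or $f$ has a minimizer. Then*

$$x_n=\beta_n\operatorname*{argmin}_{y\in X}\Bigl\{f(y)+\frac1{2\lambda_n}\phi(y,x_n)\Bigr\} \tag{4.1}$$

*has exactly one solution in $X$, namely*

$$x_n=\beta_n\operatorname*{argmin}_{y\in X}\Bigl\{f(y)+\frac1{2\mu_n}\|y\|^2\Bigr\}, \tag{4.2}$$

*and $x_n\to P_{\operatorname{argmin}f}(0)$. If $0\in\overline{\mathrm D(f)}$, then $x_n\in\overline{\mathrm D(f)}$.*

*Proof* The subdifferential $A=\partial f$ is maximal monotone [17], with $\mathrm D(A)\subset\mathrm D(f)$ and $A^{-1}0=\operatorname{argmin}f$. The continuous convex function $\frac12\phi(\cdot,x)$ has Gâteaux derivative $Jy-Jx$ at $y$. By the subdifferential sum rule and (2.3), $Q_\lambda x$ is the unique minimizer of $f+\phi(\cdot,x)/(2\lambda)$. Since $\phi(y,0)=\|y\|^2$, Theorem 3.3 gives (4.2) and the convergence. The last assertion follows from (4.2) and the convexity of $\overline{\mathrm D(f)}$. □

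For a nonempty closed convex set $K\subset X$ and a mapping $B\colon K\to X^*$, put

$$\mathrm{VI}(K,B)=\{u\in K:\langle y-u,Bu\rangle\ge0\text{ for all }y\in K\}.$$

We call $B$ *hemicontinuous* if it is weak\* continuous along each line segment in $K$.

**Corollary 4.2** *Let $K\subset X$ be nonempty, closed, and convex, and let $B\colon K\to X^*$ be monotone and hemicontinuous. Suppose that $K$ is bounded or $\mathrm{VI}(K,B)\neq\emptyset$. Then*

$$x_n=\beta_n\mathrm{VI}\bigl(K,B+\lambda_n^{-1}(J-Jx_n)\bigr) \tag{4.3}$$

*has exactly one solution in $X$, namely $x_n=\beta_n\mathrm{VI}(K,B+\mu_n^{-1}J)$, and $x_n\to P_{\mathrm{VI}(K,B)}(0)$. If $0\in K$, then $x_n\in K$.*

*Proof* Let $N_K$ be the normal cone operator of $K$. The operator $A=B+N_K$, with domain $K$, is maximal monotone [15], and $A^{-1}0=\mathrm{VI}(K,B)$. By (2.3), $Q_\lambda x=\mathrm{VI}(K,B+\lambda^{-1}(J-Jx))$ for all $x\in X$ and $\lambda>0$. Now apply Theorem 3.3. □
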